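\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Age of Information in Preemptive Networks:\\ A Computational Threshold at Gamma Shape Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson source sends status updates to a monitor through an arbitrary directed network. Every link uses LCFS with preemption and has a gamma distributed service time, with a common shape $k$ and its own scale. The average age is known in closed form for one link, and for $k=1$ it can be estimated efficiently in every network. We ask for which $k$ it can be approximated in polynomial time when the rates are written in binary, and we find a threshold at $k=2$. For $0<k<2$, a shortest path formula gives the average age at every node and every load, up to a factor polynomial in the network size $n$. For each rational $k>2$ and each fixed $p$, approximating it even within $2^{n^p}$ is \#P-hard. For each rational $k<1$, approximation within $n^{\varepsilon}$ is \#P-hard for some $\varepsilon>0$. Computing a prescribed number of bits is \#P-hard for every rational $k>0$, including the memoryless case. The hard instances use exponentially separated rates. The best approximation factor for $1<k\le2$ remains open.
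\end{abstract}

\section{Introduction}
A status update system carries time-stamped packets from a source to a monitor, and it is judged by how recent the monitor's information is. If the freshest packet held by a node $v$ at time $t$ was generated at time $U_v(t)$, the \emph{age} at $v$ is $\Delta_v(t)=t-U_v(t)$ \cite{kaul}. In order to choose an update rate or a topology, one first needs a way to evaluate the average age
\begin{equation}
\label{age}
\Delta_v=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta_v(t)\,\dd t .
\end{equation}

Najm and Nasser in \cite{gamma}, motivated by relay networks, evaluate \eqref{age} for a single link with Poisson arrivals of rate $\lambda$ and $\Gamma(k,\theta)$ service times. Under Last Come First Served (LCFS) with preemption they obtain
\begin{equation}
\label{one}
\Delta=\frac{(1+\lambda\theta)^k}{\lambda}.
\end{equation}
Inoue et al.\ in \cite{inoue} treat general service times, again at a single server.

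For networks, the theory of this scheme rests on exponential service. Bedewy et al.\ in \cite{bedewy} show that preemption by fresher packets is then optimal in every topology, and they observe numerically that it can be far from optimal for other service times. Yates in \cite{yates} shows that the average age is additive along a line of exponential links. Nasser et al.\ in \cite{memoryless} identify the age in any exponential network with a random shortest path length, so that sampling estimates \eqref{age} efficiently whatever the rates. Kaswan and Ulukus in \cite{kaswan} allow non-exponential times, but their links fire independently of the traffic, so no service is restarted. Hardness results such as that of Liu et al.\ in \cite{liu} concern the search for a best routing, and do not address the evaluation of a fixed scheme.

In this paper we ask whether \eqref{one} has a tractable counterpart for arbitrary networks of gamma links. Let $n$ be the size of the network, let the shape $k$ be a fixed rational number, and let the other parameters be given in binary. We prove the following.
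\begin{itemize}
\item For $0<k<2$, an explicit fixed point of a shortest path computation gives all average ages within a factor $n^{O(1)}$ that does not depend on the rates (Proposition~\ref{easy}).
\item For every $k>0$, computing the average age to a prescribed number of bits is \#P-hard (Proposition~\ref{exact}).
\item For $k>2$ and any fixed $p$, approximation within $2^{n^p}$ is \#P-hard (Proposition~\ref{large}). This includes Erlang service with three stages.
\item For $k<1$, approximation within $n^\varepsilon$ is \#P-hard for some $\varepsilon>0$ (Proposition~\ref{small}). In this range the first result is therefore tight up to the exponent.
\end{itemize}
To our knowledge, neither side of this threshold was known. The hardness results use loads $\lambda\theta_e$ that are exponentially large. Very large loads are unavoidable, since simulation is efficient at polynomial loads.

The value $2$ can be read from \eqref{one}. A heavily loaded link turns an input age $x=1/\lambda$ into an output age close to $\theta^kx^{1-k}$. It therefore multiplies errors in $\log x$ by $|1-k|$, which is less than one exactly when $k<2$. A passage from contraction to expansion also underlies the threshold for counting independent sets \cite{weitz,sly}. The idea of recovering an exact count from approximate answers comes from Goldberg and Jerrum \cite{sign}, and repelling fixed points are used for a related purpose by Bez\'akov\'a et al.\ \cite{complex}.

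Section~\ref{prelim} defines the model and Section~\ref{below} derives the formula for $k<2$. Section~\ref{slow} shows how slow links join networks together. Section~\ref{bits} treats exact computation, and Sections~\ref{above} and~\ref{under} treat $k>2$ and $k<1$.

\section{Preliminaries}
\label{prelim}
\subsection{General definitions}
A \emph{network} is a finite directed graph with a source from which every node can be reached. Cycles and parallel links are allowed. Its \emph{size} $n$ is the number of nodes plus the number of links. The source generates updates as a Poisson process of rate $\lambda$. Each node holds the freshest update it has seen, and we say that it \emph{accepts} an update when this update replaces the one held. When $u$ accepts an update, each link $e$ leaving $u$ drops any packet in service and starts serving the new one, with an independent $\Gamma(k,\theta_e)$ service time. If the service is completed, the head of $e$ receives the update and the link becomes idle.

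A \emph{gadget} is defined in the same way, except that the source is replaced by independent Poisson \emph{streams}, each of which injects newly generated updates at a specified node. The results of this section hold for gadgets too.

Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. The distribution function $F$ of $\Gamma(k,1)$ has density $y^{k-1}e^{-y}/\Gamma(k)$, and so
\begin{equation}
\label{F}
y^k(1-y)\le\Gamma(k+1)F(y)\le y^k,\qquad F(y)\ge c\min(1,y^k),\qquad F(by)\le b^kF(y)\ \text{ for } b\ge1 .
\end{equation}

We mark each update with its service times on all links. The only randomness is then a marked Poisson process, which we extend to the whole real line. An update is never preempted or rejected because of an older one. This gives the following property.
\begin{itemize}
\item[(P)] The trajectory of an update up to time $t$ is determined by that update and by the updates generated after it and before $t$.
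\end{itemize}
Property (P) defines a stationary ergodic version of the system. After time $0$, it differs from the system started empty by finitely many acceptances.

Let $T_u(s)$ be the time from $s$ until $u$ first accepts an update generated after $s$, and let $G_u(y)=\PP(T_u(0)>y)$. Almost surely, $\Delta_u(t)>y$ if and only if $T_u(t-y)>y$. Hence $\Delta_u=\E\,T_u(0)$.

\subsection{Cycles}
\begin{lemma}
\label{cycles}
Fix a node $u$ and write $T=T_u(0)$, $G=G_u$ and $\Delta=\Delta_u$.
\begin{itemize}
\item[(a)] We have $\Delta<\infty$, $1-G(y)\le y/\Delta$ and $G(y)\le2^{1-y/(2\Delta)}$. Thus, for $p>0$, the ratio $\E(T^p)/\Delta^p$ lies between two positive constants that depend only on $p$.
\item[(b)] Put $\tau_0=0$ and $\tau_{j+1}=\tau_j+T_u(\tau_j)$. The lengths of the \emph{cycles} $[\tau_j,\tau_{j+1})$ are independent copies of $T$, and each cycle contains at most $n$ acceptances at $u$. For $j\ge1$ the cycle begins with an acceptance, and the updates accepted in it were generated after $\tau_{j-1}$.
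\item[(c)] The acceptance times at $u$, and the generation times of the accepted updates, do not depend on the service times on links leaving $u$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If $T_u(0)>y+y'$, then $T_u(0)>y$ and $T_u(y)>y'$. These two events are independent by (P), so $G(y+y')\le G(y)G(y')$. Also $G(y)<1$ for $y>0$, since a lone update can be served quickly. Thus $\Delta\le y\sum_{j\ge0}G(y)^j=y/(1-G(y))$. Markov's inequality gives $G(2\Delta)\le1/2$, and the tail bound follows.

(b) Each $\tau_j$ is a stopping time of the marked Poisson process, and $T_u(\tau_j)$ depends only on later updates. This proves the first claim. An update accepted in $(\tau_j,\tau_{j+1})$ was generated by time $\tau_j$. A link only serves the update held by its tail, so this update is held at time $\tau_j$ by a node other than $u$. There are fewer than $n$ such updates. The last claim follows from the definition of $\tau_j$, since successive accepted updates are increasingly fresh.

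(c) Before time $s+T_u(s)$, no update generated after $s$ has entered a link leaving $u$. By (P), $T_u(s)$ does not depend on the service times on these links. The step function $s\mapsto s+T_u(s)$ has the acceptance times as its values and jumps at the corresponding generation times.
\end{proof}

\subsection{Computing the effective rate}
For an acceptance at $u$, let $g$ be the \emph{gap} until the next one. Let $R_u[\psi]$ be the long-run sum of a quantity $\psi$ over the acceptances at $u$, per unit time. Thus $R_u[g]=1$. We define
\[
M_u=R_u[g^k].
\]
The \emph{effective rate} $\lambda_e$ of a link $e$ leaving $u$ is its rate of completed services. By Lemma~\ref{cycles}(c), $\lambda_e=R_u[F(g/\theta_e)]$. At the source, $M_u=\Gamma(k+1)\lambda^{1-k}$ and $\lambda_e=\lambda(1+\lambda\theta_e)^{-k}$, as in \cite{gamma}.

\begin{lemma}
\label{rates}
For a node $u$ and a link $e$ leaving it,
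\begin{gather}
\frac1{\Delta_u}\le R_u[1]\le\frac n{\Delta_u},\qquad
c\,n^{-(k-1)^+}\le\frac{M_u}{\Delta_u^{k-1}}\le C\,n^{(1-k)^+},\label{moment}\\
\lambda_e\ge c\,n^{-k}\frac{F(\Delta_u/\theta_e)}{\Delta_u},\qquad
1-Cn^k\frac{\Delta_u}{\theta_e}\le\frac{\Gamma(k+1)\theta_e^k\lambda_e}{M_u}\le1 .\label{rate}
\end{gather}
\end{lemma}
\begin{proof}
A cycle of length $T$, other than the first, consists of between $1$ and $n$ gaps. The sum of their $k$th powers lies between $T^k$ and $n^{1-k}T^k$. The law of large numbers and Lemma~\ref{cycles}(a) give \eqref{moment}, and likewise $R_u[g^{k+1}]\le C\Delta_u^k$. One of the gaps has length at least $T/n$, and $T>\Delta_u/2$ with probability at least $1/2$. Hence $\lambda_e\ge F(\Delta_u/(2n\theta_e))/(2\Delta_u)$. Both parts of \eqref{rate} now follow from \eqref{F}.
\end{proof}

\subsection{Defining the computational problem}
The shape $k$ is a fixed rational number. The input is a network, with $\lambda$ and all $\theta_e$ given as rationals in binary, and a node $v$. To approximate $\Delta_v$ \emph{within} $\alpha$ is to return a number in $[\Delta_v/\alpha,\alpha\Delta_v]$. To compute a number \emph{to $m$ bits} is to return it with error at most $2^{-m}$, where $m$ is part of the input and is written in unary. Hardness refers to polynomial time Turing reductions. We use the theorem of Valiant \cite{valiant} that counting the simple paths between two given vertices of a directed graph is \#P-complete.

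\section{Age of information for $k<2$}
\label{below}
For a vector $x$ of positive numbers indexed by the nodes, define
\begin{equation}
\label{Phi}
\Phi_v(x)=\frac1\lambda+\min_{P}\sum_{e=(u,u')\in P}\theta_e^k\,x_u^{1-k},
\end{equation}
where $P$ ranges over the paths from the source to $v$. We first show that the vector $\boldsymbol\Delta$ of average ages is an approximate fixed point of $\Phi$, whatever the shape.

\begin{lemma}
\label{consistent}
Let $k>0$ and $\gamma=\max(3,2k-1)$. In every network and at every node,
\[
c\,n^{-3}\,\Phi_v(\boldsymbol\Delta)\le\Delta_v\le C\,n^{\gamma}\,\Phi_v(\boldsymbol\Delta).
\]
\end{lemma}
\begin{proof}
Write $w_e=\theta_e^k\Delta_u^{1-k}$, where $u$ is the tail of $e$. We may assume that $v$ is not the source.

\emph{Lower bound.} Let $W$ be the minimum, over paths to $v$, of the largest $w_e$ on the path. The set of nodes reachable through links with $w_e<W$ does not contain $v$. Every update accepted at $v$ has completed service on a link leaving this set. Each such link has $w_e\ge W$, and so $\lambda_e\le Cn/W$ by Lemma~\ref{rates}. Therefore
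\[
1/\Delta_v\le R_v[1]\le Cn^2/W .
\]
Since $\Delta_v\ge1/\lambda$ and $\Phi_v(\boldsymbol\Delta)\le1/\lambda+nW$, the lower bound follows.

\emph{Upper bound.} Consider a link $e=(u,u')$ and the cycles of $u$. All updates accepted by $u$ from $\tau_1$ on were generated after time $0$. So $T_{u'}(0)$ is at most the first time at which $e$ completes one of them.

Condition on the acceptances at $u$. The first $y$ time units of a cycle with index $j\ge1$ are cut by these acceptances into at most $n$ pieces, and one piece has length at least $y/n$. By Lemma~\ref{cycles}(c), a completion occurs in these $y$ units with probability at least $\PP(nS\le y)$, where $S\sim\Gamma(k,\theta_e)$. Different cycles use independent service times. Hence the wait after $\tau_1$ is stochastically at most the completion time of a job that draws a new copy of $nS$ at the start of each cycle. With $T$ an independent cycle length, Wald's identity gives
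\[
\Delta_{u'}-\Delta_u\le\frac{\E\min(nS,T)}{\PP(nS\le T)}\le C\Delta_u\frac{\min(z,1)}{\min(1,z^{-k})},
\qquad z=\frac{n\theta_e}{\Delta_u}.
\]
The second inequality uses \eqref{F} and $\PP(T>\Delta_u/2)\ge1/2$. If $z\ge1$ or $k\le1$, the right side is at most $C\Delta_uz^k=Cn^kw_e$. Otherwise it equals $Cz\Delta_u$, and we use $Cz\le1/n+n^{k-1}(Cz)^k$. In all cases
\[
\Delta_{u'}\le(1+1/n)\Delta_u+Cn^\gamma w_e .
\]
Iterating along a minimizing path in \eqref{Phi}, which has at most $n$ links, completes the proof.
\end{proof}

\begin{proposition}
\label{easy}
Let $0<k<2$. The equation $x=\Phi(x)$ has a unique positive solution $\hat\Delta$. In every network, for all rates and at every node,
\begin{equation}
\label{approx}
\max\left(\frac{\Delta_v}{\hat\Delta_v},\frac{\hat\Delta_v}{\Delta_v}\right)\le\left(Cn^3\right)^{1/\min(k,\,2-k)}.
\end{equation}
For rational $k$, the average ages can therefore be approximated within $n^{O(1)}$ in deterministic polynomial time.
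\end{proposition}
\begin{proof}
In the complete metric $\max_v|\log(x_v/x'_v)|$, the map $\Phi$ has Lipschitz constant at most $|1-k|<1$. It thus has a unique fixed point. By Lemma~\ref{consistent}, $\Phi$ moves $\boldsymbol\Delta$ by at most $\log(Cn^3)$. The distance from $\boldsymbol\Delta$ to the fixed point is then at most $\log(Cn^3)/(1-|1-k|)$, which is \eqref{approx}.

For the algorithm, start from $x_v=1/\lambda$. This vector is at a distance from $\hat\Delta$ that is polynomial in the input length. A logarithmic number of iterations of $\Phi$, with weights rounded within a factor $2$, gives $\hat\Delta$ within a constant factor. Each iteration is a shortest path computation.
\end{proof}

For one link, $\hat\Delta=(1+(\lambda\theta)^k)/\lambda$, which is \eqref{one} up to a constant factor. For a line with $k=1$, it is the exact formula of \cite{yates}.

Lemma~\ref{consistent} also shows, for every $k$, that $\lambda\max_v\Delta_v$ is bounded by a polynomial in $n$ and $\max_e\lambda\theta_e$. A sample of $T_v(0)$ involves $\lambda\Delta_v$ updates on average and has variance $O(\Delta_v^2)$. This is why simulation is efficient at polynomial loads.

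\section{Age of information behind slow links}
\label{slow}
\subsection{Replacing links by Poisson streams}
Suppose that a network consists of an upstream part containing the source, a downstream part $\mathcal H$, and links $e_1,\dots,e_q$ from the first part to the second, with no link going back. Let $u_i$ be the tail of $e_i$. We compare $\mathcal H$ with the gadget in which each $e_i$ is replaced by a stream of rate $r_i$ at its head. Quantities of this gadget carry a tilde.

\begin{lemma}
\label{poisson}
There are constants $c,C$ with the following property. Let $v$ be a node of $\mathcal H$, choose the time unit so that $\tilde\Delta_v=1$, and put $r=\sum_ir_i$. Suppose that $\Delta_{u_i}\le a$ and $|\lambda_{e_i}-r_i|\le a$ for all $i$. If $\omega=(nr)^Ca^c\le1$, then
\[
|\Delta_v-1|\le\omega,\qquad |M_v/\tilde M_v-1|\le\omega .
\]
\end{lemma}
\begin{proof}
We have $r\ge1$, because $\tilde\Delta_v\ge1/r$. Put $b=a^{1/4}$ and $\eta=n^{2k+2}r^2b$. By the choice of the constants we may assume that $\eta$ is small. Divide time into blocks of length $b$. Call a completion on one of the $e_i$ \emph{local} if its update was generated in the same block. By (P), the local completions in different blocks are independent.

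\emph{Almost all completions are local.} By Lemma~\ref{cycles}(b), the age of an update at its completion on $e_i$ is at most the length of two consecutive cycles of $u_i$. Completions on $e_i$ at an age above $b^2$ therefore have rate at most
\[
\frac{2n}{\Delta_{u_i}}G_{u_i}(b^2/2)\le Cn\frac{\Delta_{u_i}^2}{b^6}\le Cnb^2 ,
\]
where we used the third moment of a cycle length. Any other nonlocal completion falls in the first $b^2$ time units of its block. So the expected number of nonlocal completions in a block is at most $Cb\eta$.

\emph{Two local completions are rare.} Let $Y_i$ be the sum of $F(g/\theta_{e_i})$ over the acceptances at $u_i$ in a block. Given the upstream part, completions are independent events. The expected number of pairs of local completions in the block is thus at most $\E(\sum_iY_i)^2$.

Write $\Delta=\Delta_{u_i}$. The number of cycles meeting $[0,\Delta]$ has bounded moments, since each cycle exceeds $\Delta/2$ with probability at least $1/2$. A gap starting in $[0,\Delta]$ has length at most $\Delta+T_{u_i}(\Delta)$. By \eqref{F} and Lemma~\ref{cycles}, the sum of $F(g/\theta_{e_i})$ over these gaps has $L^2$ norm at most $CnF(\Delta/\theta_{e_i})$. Covering the block by $\lceil b/\Delta\rceil$ such intervals and using \eqref{rate}, we get $\|Y_i\|_2\le Cn^{k+1}\lambda_{e_i}b$. So the expected number of pairs is at most $Cb\eta$.

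\emph{Coupling.} The completions on $e_i$ have intensity $\lambda_{e_i}\dd t$. Consider the law of the time and link of the local completion in a block, restricted to the event that there is exactly one. By the two estimates above, this measure is within $Cb\eta$ in total variation of the intensities $r_i\,\dd t$, and two or more local completions have probability at most $Cb\eta$. The same holds for the Poisson streams. We can therefore couple the two systems block by block. On a window of length $W$, outside an event of probability $C(W+1)\eta$, the completions coincide with the points of the streams, all of them are local, and no block has two.

In that case the updates entering $\mathcal H$ during the window are distinct and were generated in the window. They enter in their order of generation and are fresher than all earlier entrants. Give them the same service times in $\mathcal H$ in both systems. The dynamics use only the order of the time stamps, so these updates follow the same trajectories in both systems until the end of the window.

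\emph{Comparison.} Let $V(y)$ be the probability that $v$ accepts nothing in $(0,y]$. The window $(0,y]$ compares $G_v(y)$ with $\tilde G_v(y)$. The window $(-\eta^{-1/2},y]$ compares $V(y)$ with $\tilde V(y)$, provided that $v$ accepts one of the coupled updates before time $0$. In the gadget this fails with probability at most $\eta^{1/2}$. Hence
\[
|G_v(y)-\tilde G_v(y)|+|V(y)-\tilde V(y)|\le C(1+y)\eta^{1/2}.
\]
In particular $G_v(4)\le1/2\le G_v(1/4)$, so $1/8\le\Delta_v\le8$. By Lemma~\ref{cycles}(a), both $G_v$ and $\tilde G_v$ are at most $Ce^{-cy}$. Integration gives $|\Delta_v-1|\le C\eta^c$.

Next, $V(y)=R_v[(g-y)^+]$ and $1-V(y)=R_v[\min(g,y)]$. Integrate the first identity against $y^{k-2}$ if $k>1$, and the second if $k<1$. In both cases we obtain
\[
M_v-\tilde M_v=k(k-1)\int_0^\infty y^{k-2}\big(V(y)-\tilde V(y)\big)\dd y,
\]
and for $k=1$ both sides vanish. Since $V\le G_v$ and $1-V(y)\le yR_v[1]$,
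\[
|V(y)-\tilde V(y)|\le C\min\big(ny,\ (1+y)\eta^{1/2},\ e^{-cy}\big).
\]
Splitting the integral at $y=\eta^{1/4}$ gives $|M_v-\tilde M_v|\le Cn\eta^c$. Finally $\tilde M_v\ge cn^{-k}$ by \eqref{moment}.
\end{proof}

\subsection{Attaching a gadget}
\begin{lemma}
\label{attach}
Let $u$ be a node of a network, and let $\mathcal H$ be a gadget with rational scales and an output node $v$. Each stream of $\mathcal H$ has a given rational rate, except possibly one whose rate is $\beta M_u$ for a given rational $\beta$. Suppose that the total size, $\Delta_u$, $\beta$, the stream rates and $\tilde\Delta_v$ all lie in $[2^{-m},2^m]$. In polynomial time, and without knowing $M_u$, one can add a copy of $\mathcal H$ and one link per stream, and then change the time unit, so that
\[
|\Delta_v/\tilde\Delta_v-1|\le2^{-m},\qquad |M_v/\tilde M_v-1|\le2^{-m}.
\]
Polynomially many such steps, with $m$ and the gadgets polynomially bounded, produce an input of polynomial length.
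\end{lemma}
\begin{proof}
Multiply the scales of $\mathcal H$ by $U=2^{C_1m}$, where $C_1$ is a large integer. For a stream of given rate $\rho$, use a link from the source whose scale solves $\lambda(1+\lambda\theta)^{-k}=\rho/U$. This is possible because $\lambda\ge1/\Delta_u$. For the remaining stream, use a link from $u$ with $\Gamma(k+1)\theta^k=U/\beta$. By \eqref{rate}, its effective rate is $\beta M_u/U$ up to a relative error $Cn^k\Delta_u/\theta$. Round these scales to a relative precision $1/U$.

In the time unit $U\tilde\Delta_v$, Lemma~\ref{poisson} applies with $nr\le2^{Cm}$ and $a\le2^{Cm}(U^{-1}+U^{-1/k})$. For large $C_1$ this gives $\omega\le2^{-m}$. We then take $U$ as the new time unit. Each step rescales the old parameters by $2^{O(m)}$, and the new links have scales of $O(m+|\log\lambda|)$ bits. The last claim follows.
\end{proof}

The simplest gadget is a \emph{single node} with one stream of rate $x$. For it,
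\begin{equation}
\label{single}
\tilde\Delta_v=1/x,\qquad\tilde M_v=\Gamma(k+1)\,x^{1-k}.
\end{equation}

\subsection{Adding a direct stream}
Our other gadgets have the following form.

\begin{lemma}
\label{direct}
Let $v$ be a node without outgoing links in a gadget $\mathcal H_0$, and let $R_v$, $g$ and $T=T_v(0)$ refer to $\mathcal H_0$. Let $L$ denote the age of an update when $v$ accepts it. Add a stream of rate $x$ directly at $v$, and let $X$ be an independent exponential variable of rate $x$. The new gadget has $\tilde\Delta_v=\E\min(T,X)$ and
\begin{equation}
\label{merge}
\tilde M_v=R_v\big[e^{-xL}\,\E_X\min(g,X)^k\big]+x\,\E\min(T,X)^k .
\end{equation}
\end{lemma}
\begin{proof}
After any time, the first newer update reaches $v$ either directly or through $\mathcal H_0$, so the wait is distributed as $\min(T,X)$. This gives the average age. It also gives the second term of \eqref{merge}, because direct updates are always accepted. An acceptance of $\mathcal H_0$ remains an acceptance exactly when no direct update was generated in the preceding $L$ time units. Its gap then becomes $\min(g,X)$, which gives the first term.
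\end{proof}

\section{Computing the age exactly}
\label{bits}
\begin{proposition}
\label{exact}
For every rational $k>0$, computing $\Delta_v$ to $m$ bits is \#P-hard. If $k\ne1$, computing $M_v$ to $m$ bits is also \#P-hard. For any fixed $\delta_0>0$, this remains true for networks with $|\log\Delta_v|\le\delta_0$ and $|\log(M_v/\Gamma(k+1))|\le\delta_0$.
\end{proposition}
\begin{proof}
\emph{1) Reducing to one update.} Let $\mathcal H_0$ be a gadget with one stream, of small rate $\rho$, at a node $s$. Let $Z$ be the length of a shortest path from $s$ to $v$ when the links have independent $\Gamma(k,\theta_e)$ lengths. A lone update reaches $v$ after time $Z$, so
\[
\PP(T\le y)=\rho\int_0^y\PP(Z\le y')\,\dd y'+O(\rho^2y^2).
\]
An accepted update always has $L\ge Z$. If no other update is generated in the next $Z+y$ time units, it is accepted with $L=Z$ and $g>y$. With $x=1$, the first term of \eqref{merge} is therefore $\rho\,\Gamma(k+1)\E e^{-Z}+O(\rho^2)$. Define
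\[
J_h=\int_0^\infty h(y)\,\PP(Z\le y)\,\dd y,\qquad h_0(y)=e^{-y},\qquad h_1(y)=e^{-y}-(1-F(y)).
\]
Lemma~\ref{direct} now gives
\[
\tilde\Delta_v=1-\rho J_{h_0}+O(\rho^2),\qquad\tilde M_v=\Gamma(k+1)\,(1+\rho J_{h_1})+O(\rho^2),
\]
with constants that depend only on $k$. Take $\rho$ exponentially small and attach the gadget to a lone source by Lemma~\ref{attach}. The resulting network satisfies the stated bounds. Computing $\Delta_v$ or $M_v$ in it gives $J_{h_0}$ or $J_{h_1}$, respectively, to any polynomial number of bits.

Both functions satisfy $|h(y)|\le Ce^{-y/2}$. For $\alpha>0$ we have $\int_0^\infty h_0(y)y^\alpha\dd y=\Gamma(\alpha+1)$ and
\begin{equation}
\label{nonzero}
\left|\int_0^\infty h_1(y)y^\alpha\dd y\right|=\Gamma(\alpha+1)\left|1-k\frac{\Gamma(k+1+\alpha)}{\Gamma(k+1)\Gamma(2+\alpha)}\right|\ge|k-1|\,\Gamma(\alpha+1).
\end{equation}
The inequality holds because the fraction increases with $k$ and equals $1$ at $k=1$. It remains to count paths using $J_h$, where $h=h_0$, or $h=h_1$ and $k\ne1$.

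\emph{2) Expanding over sets of edges.} Take a directed graph with terminals $s,v$ and $N$ other vertices. We may assume that every vertex is reachable from $s$, that no arc enters $s$ and that no arc leaves $v$. Split each of the $N$ vertices into an entrance and an exit, joined by a \emph{vertex edge}. Let $E$ be the set of vertex edges and arcs, and give its elements independent lengths with distribution functions $F_e$.

For the event $\{Z\le y\}$, a length above $y$ may be treated as infinite. The law of a length then becomes $\delta_\infty+\int_0^y(\delta_{y_e}-\delta_\infty)\dd F_e(y_e)$, where $\delta$ denotes a point mass. Expanding the product of these laws gives
\begin{equation}
\label{expand}
\PP(Z\le y)=\sum_{A\subseteq E}\int_{[0,y]^A}\chi_A\prod_{e\in A}\dd F_e,\qquad
\chi_A=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\mathbf 1\{Z_{A'}\le y\},
\end{equation}
where $Z_{A'}$ is the distance from $s$ to $v$ using only $A'$. Note that $\chi_A=0$ unless every edge of $A$ lies on a simple path from $s$ to $v$ within $A$.

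Suppose that such a set $A$ has $i$ vertex edges and $i+1$ arcs. Each of its $i$ vertices, and also $v$, needs an incoming arc, so each has exactly one. Tracing back from $v$ shows that $A$ is a single simple path, and then $\chi_A=\mathbf 1\{\sum_ey_e\le y\}$.

Let $b_e=b_1$ for vertex edges and $b_e=b_2$ for arcs, and formally put $F_e(y)=b_ey^k$ in \eqref{expand}. Then $J_h$ becomes a polynomial in $b_1,b_2$. By Dirichlet's integral, its coefficient of $b_1^ib_2^{i+1}$ is
\begin{equation}
\label{count}
P_i\,\frac{\Gamma(k+1)^{2i+1}}{\Gamma(\alpha+1)}\int_0^\infty h(y)y^\alpha\dd y,\qquad\alpha=(2i+1)k,
\end{equation}
where $P_i$ is the number of simple paths with $i$ inner vertices. By \eqref{nonzero}, polynomially many bits of \eqref{count} determine the integer $P_i$.

\emph{3) Obtaining the coefficients from gamma links.} Let $b_1,b_2$ be positive integers of polynomial magnitude, and put
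\[
Q_e(y)=\sum_{j=1}^{N+1}\frac{(b_ey^k)^j}{j}.
\]
Below, $\Omega$ denotes a quantity bounded by $2^{\mathrm{poly}(N+|E|)}$, independently of a small parameter $\epsilon$. A \emph{bundle} for $e$ consists of $N+1$ parallel chains. The $j$th chain has $j$ links of a common scale $\theta$, where $\theta^{-jk}=\epsilon\,\Gamma(jk+1)b_e^j/j$. We round $\theta$ up to a relative precision $\epsilon$. The length of this chain is $\Gamma(jk,\theta)$. Hence the distribution function $B_e$ of the shortest chain in the bundle satisfies
\begin{equation}
\label{bundle}
\epsilon Q_e'(y)\big(1-\Omega\epsilon^\nu(1+y)-\epsilon Q_e(y)\big)\le B_e'(y)\le\epsilon Q_e'(y),\qquad\nu=\min\Big(1,\frac1{(N+1)k}\Big).
\end{equation}

Replace each $e\in E$ by $z$ parallel bundles, and call the resulting value $J_h(z)$, with $J_h(0)=0$. Then
\[
F_e=1-(1-B_e)^z=\sum_{p\ge1}(-1)^{p-1}\binom zpB_e^p .
\]
For a vector $\mathbf p=(p_e)$ of nonnegative integers, with support $A$ and sum $|\mathbf p|$, define
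\[
I_{\mathbf p}(B)=(-1)^{|\mathbf p|-|A|}\int_0^\infty h(y)\int_{[0,y]^A}\chi_A\prod_{e\in A}\dd(B_e^{p_e})\,\dd y .
\]
By \eqref{expand}, $J_h(z)=\sum_{\mathbf p}I_{\mathbf p}(B)\prod_e\binom z{p_e}$. We only use $z\le2N+1$. For the vectors $\mathbf p$ that then occur, \eqref{bundle} and the decay of $h$ give
\[
|I_{\mathbf p}(Q)|\le\Omega,\qquad|\epsilon^{-|\mathbf p|}I_{\mathbf p}(B)-I_{\mathbf p}(Q)|\le\Omega\epsilon^\nu .
\]
For $D\le2N+1$, take the $D$th finite difference of $J_h(z)$ at $z=0$. It removes the terms with $|\mathbf p|<D$, which are polynomials in $z$ of degree less than $D$. The terms with $|\mathbf p|>D$ contribute at most $\Omega\epsilon^{D+1}$. After division by $D!\,\epsilon^D$, we obtain
\[
K_D(b_1,b_2)=\sum_{|\mathbf p|=D}\frac{I_{\mathbf p}(Q)}{\prod_ep_e!}
\]
with error at most $\Omega\epsilon^\nu$. An $\epsilon$ of polynomially many bits thus gives $K_D(b_1,b_2)$ to any polynomial number of bits. Now $K_D$ is a polynomial whose monomials have total degree between $D$ and $D(N+1)$. Interpolation on an integer grid gives its coefficients, at a loss of polynomially many bits.

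As a formal power series in $b_1,b_2$, the sum $\sum_{D\ge1}K_D$ is the value of $J_h$ obtained from \eqref{expand} with $F_e=1-e^{-Q_e}$. By the definition of $Q_e$, we have $1-e^{-Q_e(y)}=b_ey^k$ modulo $b_e^{N+2}$. So for $i\le N$, the coefficient of $b_1^ib_2^{i+1}$ in $\sum_{D\le2N+1}K_D$ is \eqref{count}. We recover every $P_i$, and hence the number of simple paths from $s$ to $v$.
\end{proof}

\section{Age of information for $k>2$}
\label{above}
For $k>2$, a line of slow links magnifies the last bits of $M_u$ until a crude estimate of the age reveals them.

\begin{proposition}
\label{large}
Let $k>2$ be rational and let $p\ge1$ be fixed. Approximating the average age within $2^{n^p}$ is \#P-hard.
\end{proposition}
\begin{proof}
Take a network of size $n_0$ from Proposition~\ref{exact}, with $\delta_0=1/2$, and call its output node $u$. We compute $\log M_u$ to $m_0$ bits. Suppose that we know a rational $\beta$ for which $\xi_0=\log(\beta M_u)$ satisfies $|\xi_0|\le\delta$, where $2^{-m_0-1}\le\delta\le1$. Initially this holds with $\delta=1$. It suffices to halve $\delta$ with one query.

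Let $q$ be the least positive integer such that
\[
(k-1)^q\delta\ge8n^p,\qquad\text{where } n=n_0+2q+2 .
\]
Since $k-1>1$, we have $q=O(m_0+\log n_0)$. By minimality, $(k-1)^q\delta$ is polynomially bounded.

Attach $q+1$ single nodes in a line, using Lemma~\ref{attach}. Use the multiplier $\beta$ for the first, and $1/\Gamma(k+1)$, rounded to $m$ bits, for the others. Let $e^{\xi_j}$ be the stream rate of node $j+1$, in its own time unit. By \eqref{single},
\[
\xi_{j+1}=(1-k)\xi_j+O(2^{-m}),\qquad\text{so that}\qquad\xi_j=(1-k)^j\big(\xi_0+O(2^{-m})\big).
\]
For $m\ge m_0$, all $|\xi_j|$ are bounded by a polynomial that does not depend on $m$. By induction, a polynomially large $m$ satisfies the hypotheses of Lemma~\ref{attach} at every step.

The final network has size $n$, and its last node has average age $e^{-\xi_q}(1+O(2^{-m}))$. An approximation within $2^{n^p}$ gives $\xi_q$ with error at most $2n^p$. It therefore gives $\xi_0$ with error at most $\delta/4+O(2^{-m})$. This lets us choose a new $\beta$ with $|\log(\beta M_u)|\le\delta/2$.
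\end{proof}

The threshold also governs the sensitivity of the age to the parameters. For $k<2$, changing every parameter by a factor of at most $2$ changes $\Phi$ by a factor of at most $4$. By contraction and \eqref{approx}, the average ages change by a factor $n^{O(1)}$. For $k>2$, attach $q$ single nodes to a lone source as above. The construction does not depend on $\lambda$. Doubling $\lambda$ changes the final average age by a factor that tends to $2^{(k-1)^q}$ as $m\to\infty$, which is doubly exponential in the length of the line.

\section{Age of information for $k<1$}
\label{under}
For $k<1$ a single node contracts errors, so a different amplifier is needed. We use the fact that one fresh update makes many delayed updates obsolete.

\subsection{Constructing an amplifier}
The gadget $\mathcal H_K$ has $K$ chains that end at a node $v$ and are otherwise disjoint. Each chain has $K^4$ links of scale $1/(kK^4)$ and is fed by its own stream of rate $1$. A further stream of rate $x$ enters directly at $v$. We write $\varphi_K(x)=\tilde M_v$. By \eqref{merge}, $\varphi_K$ is a Laplace transform plus $x$ times another one, so it is smooth on $(0,\infty)$. Also $1/(x+K)\le\tilde\Delta_v\le1/x$.

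\begin{lemma}
\label{steep}
Let $k<1$. For all sufficiently large $K$ and $1\le x\le\frac{1-k}2\log K$,
\[
c\,K^{1-k}e^{-x}\le\varphi_K(x)\le C\,K^{1-k}e^{-x}.
\]
\end{lemma}
\begin{proof}
We apply \eqref{merge} with $\mathcal H_0$ consisting of the chains. Call an update \emph{regular} if, for every $j$, the sum of its first $j$ service times on its chain is within $1/K$ of $j/K^4$. The full sum has variance $1/(kK^4)$. By Kolmogorov's inequality, an update is irregular with probability at most $1/(kK^2)$.

Since $R_v[g]=1$, H\"older's inequality shows that a family of acceptances of rate $\rho$ contributes at most $\rho^{1-k}$ to $R_v[g^k]$. Treating regular and irregular updates separately, we get
\[
\varphi_K(x)\le e^{-x(1-1/K)}K^{1-k}+(kK)^{k-1}+\Gamma(k+1)x^{1-k}.
\]
This proves the upper bound, because $K^{1-k}e^{-x}\ge K^{(1-k)/2}$.

For the lower bound, consider an update injected in a chain at time $0$. With probability at least $e^{-4}-(1+2K)/(kK^2)$, no chain receives an update in $(0,4/K]$, and all updates injected in $[0,2]$ are regular. The update then leaves each link before any newer one can enter it. It reaches $v$ by time $1+1/K$, and no newer update does so before $1+3/K$. So acceptances with $L\le1+1/K$ and $g\ge2/K$ have rate at least $cK$. Each contributes at least $ce^{-x}K^{-k}$ to the first term of \eqref{merge}.
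\end{proof}

\subsection{Average age}
\begin{proposition}
\label{small}
For every rational $k\in(0,1)$ there is an $\varepsilon>0$ such that approximating the average age within $n^\varepsilon$ is \#P-hard.
\end{proposition}
\begin{proof}
\emph{1) A repelling fixed point.} Over the interval in Lemma~\ref{steep}, $\log\varphi_K$ falls by order $\log K$, while $\log x$ grows by order $\log\log K$. So we can fix $K_0$ and a point $x_0$ at which $\dd\log\varphi_{K_0}/\dd\log x<-3$. Near $x_0$, the function $x/\varphi_{K_0}(x)$ is continuous and strictly increasing. It therefore takes a rational value $\beta_0$ at a point $e^{\xi^*}$ as close to $x_0$ as we wish. The map
\[
\Psi(\xi)=\log\big(\beta_0\varphi_{K_0}(e^\xi)\big)
\]
fixes $\xi^*$. There are $\sigma\in(0,1]$ and $\Lambda\ge2$ such that $-\Lambda\le\Psi'\le-2$ on $[\xi^*-\sigma,\xi^*+\sigma]$. Put $\delta_0=\sigma/(10\Lambda)$. These constants depend only on $k$. The reduction stores them, with $\xi^*$ known up to an error $\delta_0/2$.

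\emph{2) A measurement of constant accuracy.} Suppose that $M_u$ is known within a factor $e^2$. Take a sufficiently large $K$ that is at least the current network size. Choose $\beta'$ so that $x=\beta'M_u$ lies between $c_0\log K$ and $\frac{1-k}2\log K$, where $c_0>0$ depends only on $k$. Attach $\mathcal H_K$ with direct stream rate $x$, and then a single node with multiplier $1$. The resulting network has size at most $K^6$, and its final average age is within a factor $2$ of $1/\varphi_K(x)$.

By Lemma~\ref{steep}, an approximation within $n^\varepsilon$ gives $x$ with error at most $6\varepsilon\log K+C$. We fix $\varepsilon$ so small that, for large $K$, this determines $\log M_u$ with error at most $\delta_0/2$.

\emph{3) A comparison of exponential accuracy.} Let $u_0$ be the output node of a network from Proposition~\ref{exact}. Let $\beta$ be a rational for which $\xi_0=\log(\beta M_{u_0})$ is within $\sigma$ of $\xi^*$. Attach copies of $\mathcal H_{K_0}$ one after another, with output nodes $u_1,u_2,\dots$. Use the multiplier $\beta$ for the first copy and $\beta_0$ for the others. For $j\ge1$ put $\xi_j=\log(\beta_0M_{u_j})$. As long as $|\xi_j-\xi^*|\le\sigma$, Lemma~\ref{attach} gives
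\[
\xi_{j+1}=\Psi(\xi_j)+O(2^{-m}),
\]
and a separate query as in step 2 estimates $\xi_j-\xi^*$ with error at most $\delta_0$.

Stop at the first $j\ge0$ for which this estimate exceeds $2\delta_0$ in absolute value, or else at $j=m_0$. If we do not stop at $j$, then $|\xi_j-\xi^*|\le3\delta_0$ and hence $|\xi_{j+1}-\xi^*|\le\sigma$, so the procedure is valid. By the mean value theorem, at the stopping index
\[
\xi_0-\xi^*=\frac{(-1)^j(\xi_j-\xi^*)}{a_0\cdots a_{j-1}}+O(2^{-m}),\qquad\text{with all } a_i\ge2 .
\]
If the last estimate exceeds $2\delta_0$ in absolute value, we know the sign of the first term. Otherwise this term is at most $2^{-m_0}$ in absolute value. For large $m$, we thus learn the sign of $\xi_0-\xi^*$ whenever $|\xi_0-\xi^*|>2^{1-m_0}$.

\emph{4) Bisection.} The number $\xi^*-\log M_{u_0}$ is known at the outset with error at most $2\delta_0$. Bisection on $\log\beta$, using step 3, computes it with error $O(2^{-m_0})$. The same procedure applied to a lone source of rate $1$, for which $M=\Gamma(k+1)$, computes $\xi^*$. Subtracting gives $\log M_{u_0}$ to any polynomial number of bits, which is \#P-hard by Proposition~\ref{exact}.
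\end{proof}

\section{Conclusion}
We studied arbitrary networks of LCFS links with preemption and gamma service. For every shape, the average ages satisfy the shortest path relation \eqref{Phi} up to a polynomial factor. For $k<2$ this relation is a contraction, and it determines the ages up to such a factor. For rational $k>2$, with rates written in binary, even exponentially crude estimates are \#P-hard. Unless every problem in \#P has a randomized polynomial time algorithm, the efficient estimation that is possible in memoryless networks can therefore extend to a rational shape only if $1\le k\le2$. We do not know whether it extends to $1<k\le2$, nor whether a polynomial factor is achievable at $k=2$.

\end{document}
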